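# The Price of Optimising a Few Rules at a Time: Tight Oracle Bounds for Inductive Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive Logic Programming (ILP) systems cope with large hypothesis spaces by searching for one rule, or a few rules, at a time. This paper determines how many examples that strategy costs. We study learners that reach their data through an *optimiser*, which returns the best $t$ rules under any evaluation function of their syntax and coverage.

For $t=1$, coming within a constant factor of the error of the best $s$-rule hypothesis on noisy data takes $2^{\Theta(\sqrt s)}$ examples. Learning $s$ prioritised rules takes $2^{\Theta(s^{1/3})}$ examples, even without noise. These bounds omit factors polynomial in the hypothesis length and in $\log n$, where $n$ is the number of attributes. Global optimisation needs only those factors. We find the exponent, up to a constant factor, for every $t$ and every approximation ratio of at least 2.

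The lower bounds need no complexity assumption and allow any form of output. They apply when $n$ is exponential in $st$ and the learner retrieves at most $\sqrt n$ literals.

## Introduction

An ILP system must assemble a hypothesis from a space of rules that is usually too large to list. Cover loop systems such as Progol (Muggleton 1995) and Aleph (Srinivasan 2001) repeatedly search for one good rule. FastLAS (Law et al. 2020) also generates and optimises rules individually. However, it continues until it holds an *OPT-sufficient subset*, meaning one that contains an optimal hypothesis, and then solves the task over that subset.

Law et al. found that optimal systems were more accurate on noisy data than approximate ones, and attributed this to optimality. Can a small number of well-chosen rule searches always recover the accuracy of the optimum? A negative answer has to cover every way of choosing the searches, including user-defined scoring functions, and every way of using their results.

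This paper gives a tight answer in a model where searches are performed by an oracle. The table shows the number of examples needed when the oracle optimises $t$ rules jointly. It omits factors polynomial in the hypothesis length and $\log n$.

| Policy with $s$ rules | $t=1$ | General $t$ |
|---|---|---|
| Rule set, noise, constant ratio $\alpha\ge2$ | $2^{\Theta(\sqrt s)}$ | $2^{\Theta(\min\{\sqrt s,\ s/t\})}$ |
| Rule list, no noise | $2^{\Theta(s^{1/3})}$ | $2^{\Theta(\min\{s^{1/3},\ \sqrt{s/t}\})}$ |

In particular, polynomial cost under noise requires optimising $\Omega(s/\log s)$ of the $s$ rules jointly.

We prove two further results. Firstly, for every class of policies, arbitrary single-rule evaluation functions are at most polynomially more powerful than weighted coverage, up to a factor of 2 in the approximation ratio. Secondly, suppose that rules are definite and the hypothesis must be selected from the generated rules. Then no number of examples is enough: the best available hypothesis can have error $1/2$ while the optimum is at most $t/(2s)$.

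The lower bounds concern spaces that are too large to inspect. They assume that $n$ is exponential in $st$ and that at most $\sqrt n$ literals are retrieved. They do not restrict a system that can afford to read every attribute.

The next two sections give the notation, the model and the main theorem. We then present an algorithm and a general lower bound, both governed by one quantity, and estimate that quantity for rule sets and rule lists. Related and future work are discussed last.

## Background

A *context* $x\in\{0,1\}^n$ records which of $n$ attributes hold. An *example* is a pair $(x,y)$ with $y\in\{-1,1\}$. In the terminology of Law et al. (2020), it has penalty 1, and `accept` is its inclusion if $y=1$ and its exclusion otherwise.

We identify a *rule* $R$ with its body, a set of literals $a_i$ or $\mathtt{not}\ a_i$. It *fires* on $x$, written $R(x)=1$, if all these literals hold. Otherwise $R(x)=0$. A rule is *definite* if it has no negative literal.

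Examples are drawn independently from an unknown distribution $\mathcal D$. The error of a predictor $f$ is $\mathrm{err}(f)=\Pr_{\mathcal D}[f(x)\ne y]$. We write $\log$ for the binary logarithm. All implicit constants are absolute.

### Hypothesis Spaces

A *policy class* $\mathcal P$ of arity $r\ge2$ is a non-empty set of functions $\{0,1\}^r\to\{-1,1\}$. A policy may be applied to any $r$ distinct attributes out of $n\ge r$. The least error obtainable in this way is $\mathrm{opt}_{\mathcal P}(\mathcal D)$.

We focus on two classes of arity $sk$. Each uses $s$ rules, with repetition allowed, and each rule has at most $k$ literals.

- A policy in $\mathrm{Set}(s,k)$ predicts $1$ iff some rule fires.
- A policy in $\mathrm{List}(s,k)$ orders its rules and gives each a sign. It predicts the sign of the first rule that fires, or a default sign if none does (Rivest 1987).

Proposition 1 is a standard Occam bound. It shows that the optimum computed by FastLAS needs few examples. The length $|H|$ of a rule set counts heads and body literals.

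**Proposition 1.** *Let $\theta=1/(200s(k+1))$. For some $m=O(sk\log n)$, a rule set minimising $\theta m|H|$ plus the number of errors on $m$ examples has expected error at most $\mathrm{opt}_{\mathrm{Set}(s,k)}(\mathcal D)+1/10$.*

*Proof.* There are at most $(2n+1)^\ell$ rule sets of length $\ell$. By Hoeffding's inequality, with probability $0.99$ the training and true errors of every $H$ differ by at most
$$\sqrt{(|H|\ln(4n+2)+\ln400)/(2m)}.$$
For a suitable $m=O(\theta^{-1}\log n)$, this is at most $\theta|H|+0.01$. The minimiser then has error at most $\mathrm{opt}+2\theta s(k+1)+0.02$. ∎

## Rule Optimisers

This section formalises searching for a few rules at a time and states the main theorem. The *coverage matrix* of a tuple $(R_1,\dots,R_t)$ on $m$ examples is the $m\times t$ matrix with entries $R_i(x_e)$.

**Definition 1.** *A $t$-learner is given the labels of $m$ examples, and reaches their contexts only through calls to an optimiser.*

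- *A call specifies a length bound $\ell$ and an evaluation function. This is any function from pairs (tuple of $t$ rules, Boolean $m\times t$ matrix) to $\mathbb R\cup\{-\infty\}$.*
- *The optimiser evaluates each tuple with at most $\ell$ literals in total on its coverage matrix. It returns a maximiser and that matrix, breaking ties by a fixed order.*
- *The call is charged $\ell+1$. The total charge may not exceed the learner's budget $q\ge1$.*

*The learner may be randomised and adaptive, has unlimited computation, and outputs any predictor on $\{0,1\}^n$.*

**Example 1.** Each of the following is one call with $t=1$:

- testing the coverage of a given rule;
- finding the best literal to add to a rule;
- finding the best rule under a user-defined function of its syntax and coverage;
- one iteration of FastLAS's optimisation step, which seeks a cheapest subrule subject to constraints on the examples that it violates.

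Maximal rules that fire on an example, as in FastLAS's initial construction, can also be retrieved, at a charge of at least their length. Solving a task exactly over the retrieved rules is free.

**Definition 2.** *For $1\le\alpha<\infty$, a learner is $\alpha$-accurate for $\mathcal P$ if, for every $\mathcal D$, its expected error is at most $\alpha\cdot\mathrm{opt}_{\mathcal P}(\mathcal D)+1/10$. It is $\infty$-accurate if its expected error is at most $1/10$ whenever $\mathrm{opt}_{\mathcal P}(\mathcal D)=0$.*

For $1\le t\le s$, define
$$\Lambda(x)=\frac{x}{t+\sqrt x},\qquad \lambda_0=\min\{s^{1/3},\sqrt{s/t}\}.$$
The function $\Lambda$ is increasing and satisfies $\Lambda(ax)\le a\Lambda(x)$ for $a\ge1$. It lies between $\frac12\min\{x/t,\sqrt x\}$ and $\min\{x/t,\sqrt x\}$. Consequently,
$$\lambda_0/2\le\Lambda(s/\lambda_0)\le\lambda_0. \tag{1}$$

**Theorem 1.** *There are constants $c,C>0$ with the following property. Let $1\le t\le s$, $k\ge2$, $n\ge sk$ and $\alpha\in[2,\infty]$. Let either*
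$$\mathcal P=\mathrm{Set}(s,k),\quad\lambda=\Lambda(s/\alpha),$$
*or*
$$\mathcal P=\mathrm{List}(s,k),\quad\lambda=\Lambda(s/\log\alpha)+\lambda_0.$$

1. *Some $\alpha$-accurate $t$-learner for $\mathcal P$ has $m+q\le(2sk)^Ce^{C\lambda}\log n$.*
2. *If $\lambda\ge C$ and $n\ge2^{Cst}$, every $\alpha$-accurate $t$-learner for $\mathcal P$ with $q\le\sqrt n$ has $m\ge e^{c\lambda}\log n$.*

Both bounds are governed by how much $t$ rules can reveal about the label.

**Definition 3.** *A test is a function $g(x)=\varphi(R_1(x),\dots,R_t(x))$, where the combiner $\varphi$ maps $\{0,1\}^t$ to $\{-1,0,1\}$. For a distribution $P$ on $\{0,1\}^r\times\{-1,1\}$, let*
$$\mathrm{adv}_t(P)=\max_g\mathbb E_P[y\,g(x)].$$
*We say that $P$ has noise at most $\eta$ for $\mathcal P$ if some $p\in\mathcal P$ has $\Pr_P[y\ne p(x)]\le\eta$. The visibility $\gamma_t(\mathcal P,\eta)$ is the minimum of $\mathrm{adv}_t(P)$ over all such $P$.*

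## Algorithm

This section shows that high visibility is sufficient for learning. Algorithm 1 is a boosting procedure with bounded weights, in the manner of Barak, Hardt, and Kale (2009). Its analysis uses the argument of Zinkevich (2003).

The algorithm takes a family $\Phi$ of combiners that is closed under negation. A *$\Phi$-test* has its combiner in $\Phi$ and at most $r$ literals in each rule.

**Algorithm 1** $vote(\gamma,T,\Phi)$

```
procedure VOTE(γ, T, Φ)
    w_e = 0 for each example e;
    for i = 1, ..., T do
        g_i = a Φ-test maximising Σ_e w_e y_e g(x_e);
        for each example e do
            w_e = w_e + (γ − y_e g_i(x_e)) / (2√T), clipped to [0,1];
        end for
    end for
    return the threshold function of Σ_i g_i with fewest training errors;
end procedure
```

Each round needs one call, in which a tuple is evaluated by its best combiner.

**Theorem 2.** *Let $0<\gamma,\varepsilon\le1$ and $0\le\eta<1/2$. Suppose that every $P$ with noise at most $\eta$ for $\mathcal P$ has a $\Phi$-test with $\mathbb E_P[yg]\ge\gamma$. Let $T=\lceil4/(\varepsilon\gamma)^2\rceil$. With budget $T(rt+1)$ and*
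$$m=O\big(T(rt\log n+\log|\Phi|)/\varepsilon^2\big)$$
*examples, Algorithm 1 has expected error at most $\mathrm{opt}_{\mathcal P}(\mathcal D)/(2\eta)+\varepsilon$. For $\eta=0$ we assume $\mathrm{opt}_{\mathcal P}(\mathcal D)=0$ and read $0/0$ as $0$.*

*Proof.* Fix a best policy for $\mathcal D$ and let $\hat\eta$ be its training error. Let $w_{ie}$ be the weight of $e$ at the start of round $i$, and put $u_{ie}=\gamma-y_eg_i(x_e)\in[-2,2]$.

Let $\bar w$ be the mean weight in round $i$. If $\bar w>0$ and $\eta\bar w\ge\hat\eta$, the reweighted sample has noise at most $\eta$, so $\sum_ew_{ie}u_{ie}\le0$. Otherwise $\bar w\le\hat\eta/\eta$, and $\sum_ew_{ie}y_eg_i(x_e)\ge0$ because $\Phi$ is closed under negation. In both cases,
$$\frac1m\sum_ew_{ie}u_{ie}\le\gamma\hat\eta/\eta.$$

For $z\in\{0,1\}$, clipping does not increase the distance to $z$. Hence
$$(w_{i+1,e}-z)^2\le(w_{ie}-z)^2+u_{ie}(w_{ie}-z)/\sqrt T+1/T.$$
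Summing over $i$ gives $z\sum_iu_{ie}\le\sum_iw_{ie}u_{ie}+2\sqrt T$. With $f=\frac1T\sum_ig_i$, we obtain
$$\frac1m\sum_e\max\{0,\gamma-y_ef(x_e)\}\le\gamma\hat\eta/\eta+2/\sqrt T.$$

Thresholding $f$ at a uniform point of $(-\gamma,\gamma)$ misclassifies $e$ with probability at most $\max\{0,\gamma-y_ef(x_e)\}/(2\gamma)$. So the output has training error at most $\hat\eta/(2\eta)+\varepsilon/2$.

There are at most $M=(2T+2)((2n+1)^{rt}|\Phi|)^T$ possible outputs. By Hoeffding's maximal inequality, the expected excess of true error over training error is at most $\sqrt{(\ln M)/(2m)}\le\varepsilon/2$. Finally, $\mathbb E\hat\eta=\mathrm{opt}_{\mathcal P}(\mathcal D)$. ∎

## Lower Bounds

This section shows that low visibility defeats every learner with a small budget. The optimiser is exact, its evaluation functions are arbitrary, and it works on the same sample in every call. It is therefore not enough to show that individual rules have small correlation with the label.

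### Hiding a Block

Form $N=\lfloor n/r\rfloor$ disjoint *blocks* of $r$ attributes. Any remaining attributes are always false. A *shape* $\tau$ is a tuple of $t$ rules over one block, so there are at most $4^{rt}$ shapes. If the $m\times r$ matrix $U$ holds a block's values on the sample, $\tau(U)$ denotes the coverage matrix of $\tau$.

Let $Y$ be a random label vector, and let $U$ and $U^*$ be random $m\times r$ matrices that may depend on $Y$. Given $Y$, fill the blocks with independent copies of $U$ to obtain a dataset $Z_0$. The dataset $Z_j$ is obtained by replacing block $j$ with a conditionally independent copy of $U^*$.

**Lemma 1.** *Suppose that, for every shape $\tau$, the law of $(Y,\tau(U^*))$ has a density with second moment at most $\kappa^2$ with respect to the law of $(Y,\tau(U))$. Run a $t$-learner of budget $q$ on $Z_0$ and $Z_j$ with the same random bits, where $j$ is uniform. With probability at least*
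$$1-2\cdot4^{rt}\kappa\sqrt{q/N},$$
*the two runs are identical and no returned rule mentions block $j$. The same holds if the optimiser and the shapes are both restricted to definite rules.*

*Proof.* Extend the learner arbitrarily, within its budget, to transcripts that cannot occur. For each $j$, consider the *reference run* in which the optimiser ignores every tuple that mentions block $j$. This run does not depend on the contents of block $j$.

Say that a matrix $V$ *intrudes* if, when block $j$ holds $V$, some call of the reference run has an admissible tuple that mentions block $j$ and is preferred to the reference answer. If $V$ does not intrude, the true run equals the reference run, by induction on the calls. If $V$ intrudes, then at the first such call the true run returns a tuple mentioning block $j$.

Let $p_j$ be the probability that block $j$ of $Z_0$ intrudes. The answers on $Z_0$ mention at most $q$ blocks, so $\sum_jp_j\le q$.

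Let $I_{j,\tau}$ be the event that an intrusion is caused by a tuple whose literals in block $j$ form the shape $\tau$. The coverage matrix of such a tuple depends on $V$ only through $\tau(V)$. Hence $I_{j,\tau}$ is determined by $Y$, $\tau(V)$, the other blocks and the random bits. Given $Y$, the last two are independent of $V$ and have the same law in both datasets. By the Cauchy–Schwarz inequality,
$$\Pr_{Z_j}[I_{j,\tau}]\le\kappa\sqrt{\Pr_{Z_0}[I_{j,\tau}]}\le\kappa\sqrt{p_j}.$$

As $\kappa\ge1$, block $j$ intrudes in one of the two datasets with probability at most $2\cdot4^{rt}\kappa\sqrt{p_j}$. Averaging over $j$ and using concavity gives the result. ∎

### Arbitrary Predictors

Theorem 3 turns any distribution of small advantage into a hard learning task.

**Theorem 3.** *Let $P$ be a distribution on $\{0,1\}^r\times\{-1,1\}$ with $\mathrm{adv}_t(P)\le\gamma<1$. Let $\mathcal D_j$ draw block $j$ and the label from $P$, and draw every other block independently from the context marginal of $P$. For every $t$-learner, there is a $j$ for which its expected error on $\mathcal D_j$ is at least*
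$$\frac{1-\gamma}2-3\cdot4^{rt}e^{\gamma m/2}\sqrt{q/N}.$$
*In particular, for a suitable constant $C$, this error is at least $0.4$ if $0<\gamma\le0.1$, $n\ge2^{Crt}$, $q\le\sqrt n$ and $m\le(\ln n)/(4\gamma)$.*

*Proof.* Let $(U^*,Y)$ consist of $m$ independent draws from $P$. Let $U$ have the same law as $U^*$ but be independent of $Y$. Then $Z_j$ is a sample from $\mathcal D_j$.

Put $\bar y=\mathbb E_Py$. Constant tests show that $|\bar y|\le\gamma$. Fix a shape $\tau$ and put $v=\mathbb E_P[y\mid\tau(x)]$. The sign of $v$ is a test, so $\mathbb Ev^2\le\mathbb E|v|\le\gamma$. For one example, the second moment in Lemma 1 is
$$\mathbb E\left[\frac{(1+v)^2}{2(1+\bar y)}+\frac{(1-v)^2}{2(1-\bar y)}\right]=1+\frac{\mathbb Ev^2-\bar y^2}{1-\bar y^2}\le1+\gamma.$$
Second moments multiply over independent examples, so we may take $\kappa=e^{\gamma m/2}$.

Now fix a predictor $f$. Let $x^j$ denote block $j$ of $x$, and let $h(u)=\mathbb E_P[y\mid x=u]$. All the $\mathcal D_j$ have the same context marginal. Under it, the functions $h(x^j)-\bar y$ are orthogonal and have norm at most 1. Therefore
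$$\frac1N\sum_j\mathbb E_{\mathcal D_j}[yf(x)]=\mathbb E\Big[f(x)\cdot\frac1N\sum_jh(x^j)\Big]\le\gamma+N^{-1/2}.$$

The output on $Z_0$ does not depend on $j$, so its error averaged over $j$ is at least $(1-\gamma-N^{-1/2})/2$. Lemma 1 transfers this bound to the output on $Z_j$, proving the first claim. Under the final assumptions, the subtracted term is at most $3\sqrt{2r}\,4^{rt}n^{-1/8}\le0.05$. ∎

For $t=1$, each round of Algorithm 1 only needs the rules with the largest and smallest signed weighted coverage. Corollary 1 shows that no other evaluation function does much better, whatever the policy class.

**Corollary 1.** *Let $\mathcal P$ have arity $r$ and let $n\ge2^{Cr}$. Suppose that some $1$-learner with $m\ge1$ examples and budget at most $\sqrt n$ is $\alpha$-accurate for $\mathcal P$. Then Algorithm 1, with $t=1$, is $2\alpha$-accurate with $O(m^2r\log n)$ examples and budget $O(m^2r)$.*

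*Proof.* Put $\eta=1/(4\alpha)$. The given learner has expected error at most $0.35$ whenever $\mathrm{opt}_{\mathcal P}(\mathcal D)\le\eta$. By Theorem 3, $\gamma_1(\mathcal P,\eta)\ge\min\{0.1,(\ln n)/(4m)\}$. Apply Theorem 2 with all nine combiners and $\varepsilon=1/10$. ∎

**Example 2.** A small first-order vocabulary can generate the many attributes used above. Let each context be a complete binary tree of depth $d$, described by `left/2` and `right/2`, with $r$ unary predicates on its $N=2^d$ leaves. Bind the head variable to the root, and require every variable to be connected to it by positive `left` and `right` literals.

Each variable then denotes at most one node, regardless of the unary facts. So a rule either never fires or is a conjunction of leaf attributes no longer than the rule, and the proof of Lemma 1 applies unchanged. Here $\sqrt n$ is exponential in $d$, while a rule with two unary literals at one leaf has only $d+2$ body literals. The contexts are also exponentially large.

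### OPT-sufficient Subsets

Algorithm 1 outputs a vote in which rules may count negatively. The solving phase of FastLAS instead selects some of the generated rules. Theorem 4 shows that, for definite rules, additional examples cannot make this selection succeed.

**Theorem 4.** *For a suitable constant $C$, let $1\le t\le s$ and $n\ge2^{Cst}$. Consider a $t$-learner over definite rules, with budget at most $\sqrt n$ and any number of examples. There is a distribution on which:*

1. *some set of $s$ definite one-literal rules has error $t/(2s)$; and*
2. *with probability at least $0.99$, every definite rule set over the attributes in the returned rules has error at least $1/2$.*

*Proof.* Take blocks of size $r=s$ and uniform labels. On a negative example, each block is all true with probability $t/s$, and otherwise all false.

On a positive example, the special block $j$ has exactly one true attribute, chosen uniformly. Every other block has a *type* $I$, a uniform $t$-subset of its attributes that is fixed for all examples. It chooses one attribute uniformly, makes it true if it lies in $I$, and leaves the rest false. Blocks are independent given the label and the types.

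The $s$ one-literal rules of block $j$ accept every positive example and a fraction $t/s$ of the negative examples. This proves (1).

For a definite shape $\tau$, choose a type $I$ containing every attribute that forms a one-literal rule of $\tau$. Rules with two or more literals in a block never fire on positive examples. Hence a block of type $I$ and the special block give the same law of $(Y,\tau(\cdot))$. This type has probability at least $2^{-s}$, so Lemma 1 applies with $\kappa^2=2^s$, for every $m$. By averaging, we can fix $j$ and the types so that, with probability at least $0.99$, no returned rule mentions block $j$.

In every other block, a positive example has a true attribute with probability $t/s$. We can therefore couple a positive and a negative example so that, outside block $j$, every attribute true in the former is true in the latter. A definite rule set avoiding block $j$ thus accepts negative examples at least as often as positive ones. Its error is at least $1/2$. ∎

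The rate $t/s$ is of the right order, by the usual greedy covering argument (Haussler 1988). Suppose that an $s$-rule hypothesis has training error at most $\eta$. Repeatedly choose $t$ rules that together accept at most $\eta m$ negative examples and as many new positive examples as possible. Each step covers at least a fraction $1/\lceil s/t\rceil$ of the remaining positive examples accepted by that hypothesis. For $\varepsilon\le1/2$, this reaches training error $\varepsilon+O(\eta(s/t)\log(1/\varepsilon))$.

## Visibility of Rule Sets and Rule Lists

This section estimates visibility from both sides and completes the proof of Theorem 1.

### Constructing Tests

Call a combiner *simple* if it splits its inputs into consecutive groups and multiplies the following quantities:

- a sign attached to the first true input of the first group, or 0 if that group has no true input;
- the disjunction of each other group.

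There are at most $4^t$ simple combiners, and they are closed under negation. Tests with fewer than $t$ rules can be padded with rules that have empty bodies. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $R_1,\dots,R_h$ be signed rules and let $\sigma>0$. There is a linear combination $f$ of simple tests, of weight at most $h\,e^{O(1+\Lambda(h/\sigma))}$, with the following properties.*

1. *Every rule in these tests is a conjunction of some of the $R_i$.*
2. *If no $R_i$ fires, then $f=0$.*
3. *Otherwise, $f$ is within $\sigma$ of the sign of the first rule that fires. If all signs are positive, then also $f\ge1$.*

*Proof.* For an integer $d\ge1$, define a polynomial $Q$ by
$$Q(\sin^2\theta)=\left(\frac{\sin d\theta}{d\sin\theta}\right)^4.$$
It has degree $2d-2$, satisfies $Q(0)=1$, and obeys $0\le Q(u)\le\min\{1,(d^2u)^{-2}\}$ on $[0,1]$. Its roots are positive, so its coefficients alternate in sign. Their absolute sum is
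$$Q(-1)=\big(U_{d-1}(\sqrt2)/d\big)^4\le(1+\sqrt2)^{4d}<34^d,$$
where $U_{d-1}$ is the Chebyshev polynomial of the second kind.

Split the rules into $G=\lceil h/b\rceil$ consecutive groups of size at most $b$. Let $O_j$ indicate that some rule of group $j$ fires. Let $L_j$ be the sign of the first such rule, or 0 if there is none. Put
$$f=\sum_{j=1}^GL_j\,Q\Big(\frac1G\sum_{i<j}O_i\Big).$$

If no rule fires, $f=0$. Otherwise, the first group that fires contributes exactly its sign. The later groups contribute at most
$$\sum_{i=1}^{G-1}Q(i/G)\le\int_0^\infty\min\{1,(G/(d^2u))^2\}\,du=2G/d^2$$
in absolute value. Their contribution is non-negative if all signs are positive. So properties 2 and 3 hold if $G=1$ or $2G/d^2\le\sigma$.

Expanding $Q$ expresses $f$, with weight at most $h\,34^d$, in terms of products of one $L_j$ and at most $2d-2$ of the $O_i$. It remains to choose $b$ and $d$. Put $x=h/\sigma$.

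If $2\lceil16x/t\rceil\le t$, take $d=\lceil16x/t\rceil$ and $b=\lfloor t/(2d)\rfloor$. Each product is a simple test with at most $t$ rules. If $G>1$, then $G\le2h/b\le8hd/t$, so $2G/d^2\le\sigma$. Here $t\ge\sqrt x$, so $d=O(1+\Lambda(x))$.

Otherwise $t<2+6\sqrt x$. Take $b=1$ and $d=\lceil\sqrt{2x}\rceil$, so that $2G/d^2\le\sigma$ and again $d=O(1+\Lambda(x))$. Each product is now a single rule, up to sign. ∎

**Proposition 2.** *Let $\mathcal P$, $\alpha$ and $\lambda$ be as in Theorem 1. Every distribution with noise at most $\eta=1/(2\alpha)$ for $\mathcal P$ has a simple test, with at most $sk$ literals per rule, for which $\mathbb E[yg]\ge e^{-O(1+\lambda)}/s$.*

*Proof.* It suffices to find a combination $F$ of such tests with weight at most $s\,e^{O(1+\lambda)}$ and $\mathbb E[yF]\ge1/4$.

For a rule set, apply Lemma 2 with positive signs and $\sigma=\min\{s,\alpha/4\}$. Put $F=2f-1$. On correctly labelled examples $yF\ge1$, and everywhere $|F|\le1+2\sigma$. Thus $\mathbb E[yF]\ge1-\eta(2+2\sigma)\ge1/4$. The weight is as required.

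For a rule list $p$, append the default as a rule with an empty body. Let
$$B=\min\{\lfloor\log_4(2\alpha)\rfloor,\lceil\lambda_0\rceil\},$$
so that $B\ge1$ and $\eta\le4^{-B}$. Split the list into $B$ consecutive segments of length $O(s/B)$. Apply Lemma 2 to segment $i$ with $\sigma=1/4$, obtaining $f_i$, and put $F=\sum_i4^{B-i}f_i$.

If the first rule that fires lies in segment $i$, then
$$pF\ge\tfrac34\,4^{B-i}-\tfrac5{12}(4^{B-i}-1)\ge\tfrac34.$$
Everywhere $|F|\le\frac5{12}(4^B-1)$. Hence
$$\mathbb E[yF]\ge\tfrac34(1-\eta)-\tfrac5{12}\eta(4^B-1)\ge\tfrac14.$$
The weight is at most $s\,e^{O(B+\Lambda(s/B))}$, and $B+\Lambda(s/B)=O(\lambda)$ by (1). ∎

### Constructing Distributions

The hard distributions activate rules by throwing a random number of balls into bins. Lemma 3 supplies signed weights for that number. Almost all the weight lies on 0 and 1, yet the weights nearly cancel when only a small fraction of the balls is observed.

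**Lemma 3.** *There is a constant $C_0\ge1$ such that, for every $\beta\in(0,1]$, there are reals $\psi_0,\psi_1,\dots$ satisfying:*

1. *$\psi_0=1$, $\psi_1=-(1+2\beta)$ and $\sum_{w\ge2}|\psi_w|\le C_0\beta$;*
2. *$\big\|\sum_w\psi_w\,\mathrm{Bin}(w,\rho)\big\|_1=O(e^{-\beta/(2\rho)})$ for every $\rho\in(0,1]$.*

*Proof.* For complex $|\zeta|<1$, put
$$v=\frac{\beta\zeta}{1-\zeta},\qquad F(v)=\frac{e^{-v}}{1+v},\qquad\Psi(\zeta)=(1-\zeta)F(v)=\sum_w\psi_w\zeta^w.$$
The point $v$ lies in the half-plane $\mathrm{Re}\,v\ge-1/2$. There $|1+v|\ge\max\{1/2,|v|\}$, so
$$|F(v)|+|F'(v)|=O\big(|e^{-v}|/(1+|v|)\big).\tag{2}$$

Let $J(v)=(F(v)-1+2v)/v$. This function is analytic on the half-plane and $J(0)=0$. It satisfies
$$|J(v)|=O\Big(\frac{|v|}{1+|v|}\Big),\qquad|J'(v)|=O\Big(\frac1{(1+|v|)^2}\Big).$$
For $|v|\le1$ these bounds follow from compactness. For $|v|\ge1$ they follow from (2) and the identity $J'=F'/v-(F-1)/v^2$.

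Write $\xi(\zeta)=J(v)=\sum_{j\ge1}\xi_j\zeta^j$. Then
$$\Psi(\zeta)=1-(1+2\beta)\zeta+\beta\zeta\,\xi(\zeta).$$
If $|\zeta|\ge1/2$ and $\arg\zeta=\theta\in[-\pi,\pi]$, then $|1-\zeta|+\beta|\zeta|=\Omega(|\theta|+\beta)$. Therefore
$$|\xi(\zeta)|=O\Big(\frac\beta{|\theta|+\beta}\Big),\qquad|\xi'(\zeta)|=O\Big(\frac\beta{(|\theta|+\beta)^2}\Big).$$
Parseval's identity, on circles whose radii tend to 1, gives $\sum\xi_j^2=O(\beta)$ and $\sum j^2\xi_j^2=O(1/\beta)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_j|\xi_j|\Big)^2\le\sum_j(1+\beta^2j^2)\xi_j^2\cdot\sum_{j\ge1}\frac1{1+\beta^2j^2}=O(1).$$
This proves part 1.

The signed measure in part 2 has generating function $\Psi_\rho(\zeta)=\Psi(1-\rho+\rho\zeta)$. At the point $1-\rho+\rho\zeta$ we have $v=\beta/(\rho(1-\zeta))-\beta$, so $\mathrm{Re}\,v\ge\beta/(2\rho)-1$.

By (2), both $\Psi$ and $\Psi'=-F(v)+(v+\beta)F'(v)$ are $O(|e^{-v}|)$. Parseval's identity and the Cauchy–Schwarz inequality bound the absolute coefficient sum of $\Psi_\rho$ by $\sup|\Psi_\rho|+2\sup|\Psi_\rho'|$, with suprema over the unit disc. This is $O(e^{-\beta/(2\rho)})$. ∎

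Consider $h$ pairs of attributes $(a_i,b_i)$. Call their values *active* if $a_i\ne b_i$ for some $i$. Activity is expressed by the $2h$ rules
$$\mathtt{accept}\ \text{:-}\ a_i,\ \mathtt{not}\ b_i.\qquad\mathtt{accept}\ \text{:-}\ b_i,\ \mathtt{not}\ a_i.$$

Define a distribution $\pi_w$ as follows. Throw $w$ balls independently and uniformly into $h$ bins. Choose the $a_i$ independently and uniformly, and let $b_i\ne a_i$ iff bin $i$ is occupied. Thus $\pi_0$ is never active, and every other $\pi_w$ is always active.

For a signed measure $\nu$, write $\|\nu\|_{(t)}=\max_g|\sum_x\nu(x)g(x)|$, where $g$ ranges over all tests.

**Lemma 4.** *The measure $\mu=\sum_w\psi_w\pi_w$ satisfies $\|\mu\|_{(t)}=O(e^{-\Lambda(\beta h)/10})$.*

*Proof.* Put $K=4t+\lceil\sqrt{\beta h}\rceil$. Then $K\ge\Lambda(\beta h)$ and $\beta h/K\ge\Lambda(\beta h)/5$. If $K>h$, then $\Lambda(\beta h)\le5$, and the claim follows from $\sum|\psi_w|=O(1)$. So assume $K\le h$.

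Evaluate a test $g$ by processing its rules in order. While the current rule is undecided, read an unread pair that it mentions. Given the occupied bins and the earlier reads, each literal on that pair is false with probability $1/2$. Each read therefore falsifies the current rule with probability at least $1/2$.

More than $K$ reads are needed only if fewer than $t$ of the first $K$ reads do so. As $K\ge4t$, Hoeffding's inequality bounds this probability by $e^{-K/8}$, under every $\pi_w$.

Let $g'$ be this procedure, padded or stopped so that it reads exactly $K$ distinct pairs. It returns 0 if it is unfinished. Since $\pi_w$ is invariant under permutations of the pairs, the sequence of values read has the same law as the first $K$ pairs. That law depends on $w$ only through the number of balls in the first $K$ bins, which has distribution $\mathrm{Bin}(w,K/h)$. By Lemma 3,
$$\Big|\sum_w\psi_w\,\mathbb E_{\pi_w}g\Big|=O\big(e^{-K/8}+e^{-\beta h/(2K)}\big).\qquad∎$$

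**Proposition 3.** *Let $\mathcal P$, $\alpha$ and $\lambda$ be as in Theorem 1, with $\lambda$ larger than a suitable constant. There is a distribution $P$ on at most $s$ attributes, with $\mathrm{adv}_t(P)\le e^{-\Omega(\lambda)}$, on which a policy in $\mathcal P$ has error at most $1/(4\alpha)$.*

*Proof.* For rule sets, take $h=\lfloor s/2\rfloor$ and $\beta=1/(4\alpha C_0)$. Draw $w$ with probability proportional to $|\psi_w|$, draw $x$ from $\pi_w$, and set $y=-\mathrm{sign}(\psi_w)$. The rules expressing activity predict $y$ correctly when $w\le1$, so their error is at most $C_0\beta$. As $\sum|\psi_w|\ge1$, we have $\mathrm{adv}_t(P)\le\|\mu\|_{(t)}$. Lemma 4 gives the claim.

For rule lists, take $\beta=1/(2C_0)$. Use $B$ segments, each with $h=\lfloor s/(2B)\rfloor$ pairs, where $B$ is chosen below. Let $p(x)=(-1)^i$, where $i$ is the largest index of an active segment, or 0 if there is none. This is a rule list with at most $s$ two-literal rules.

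Separating the negative and positive $\psi_w$ gives $\mu=\pi_0-A+E$. Here $A$ and $E$ are non-negative measures on active values, and $E$ has mass at most $1/2$. For a measure $\omega$ on one segment, write
$$[\omega]_i=E^{\otimes(i-1)}\otimes\omega\otimes\pi_0^{\otimes(B-i)}.$$
Since $[E]_i=[\pi_0]_{i+1}$, the following sum telescopes:
$$\nu=\sum_{i=1}^B(-1)^{i-1}[\mu]_i=\nu_0+(-1)^{B-1}E^{\otimes B},$$
where
$$\nu_0=\pi_0^{\otimes B}+\sum_{i=1}^B(-1)^i[A]_i.$$

The sign of $\nu_0$ agrees with $p$ on its support, and $\|\nu_0\|_1\ge1$. Fixing all segments but one turns a test into a test on that segment. Hence
$$\|\nu\|_{(t)}\le\sum_i2^{-(i-1)}\|\mu\|_{(t)}\le2\|\mu\|_{(t)}.$$
We now distinguish which of the two terms of $\lambda$ is larger.

If $\lambda_0\ge\lambda/2$, take $B=\lceil\lambda_0\rceil$. Let $P$ be $|\nu_0|$, normalised and labelled by $p$. It has no noise, and $\mathrm{adv}_t(P)\le2\|\mu\|_{(t)}+2^{-B}$.

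Otherwise, take $B=\lceil\log(4\alpha)\rceil$. Label $|\nu_0|$ by $p$, add $E^{\otimes B}$ with label $(-1)^{B-1}$, and normalise. The noise is at most $2^{-B}\le1/(4\alpha)$, and $\mathrm{adv}_t(P)\le2\|\mu\|_{(t)}$.

In both cases $\Lambda(s/B)=\Omega(\lambda)$, using (1) in the first. In particular $s/B$ is large, so $h\ge s/(4B)$. Lemma 4 now gives the claim. ∎

### Proof of Theorem 1

For part 1, apply Theorem 2 with the simple combiners, $r=sk$, $\eta=1/(2\alpha)$ and $\varepsilon=1/10$. Proposition 2 supplies $\gamma=e^{-O(1+\lambda)}/s$, and $\log|\Phi|\le2t\le2s$.

For part 2, apply Theorem 3 to the distribution in Proposition 3. Its blocks have size at most $s$, and we may take $\gamma=e^{-\Omega(\lambda)}\le0.1$. On every $\mathcal D_j$, an $\alpha$-accurate learner has expected error at most $0.35$. Hence $m>(\ln n)/(4\gamma)$, which is at least $e^{c\lambda}\log n$ for suitable $c$ and $C$. ∎

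## Related Work

Law et al. (2020) prove that FastLAS computes an OPT-sufficient subset and observe that cover loops may be sub-optimal. They do not bound the number of rules that an accurate system must generate. Kolaitis, Popa, and Qian (2019) relate rule selection to red-blue set cover when the candidate rules are given explicitly. Lawless et al. (2023) show that charging false positives separately to each rule can lose an unbounded factor. Our lower bounds concern the generation of candidates, and hold for all evaluation functions at once.

The oracle model follows Hazan and Koren (2016), who prove lower bounds for online learning with an optimisation oracle. Corollary 1 is analogous to Feldman's (2008) characterisation of correlational statistical queries by low-weight threshold functions. Such queries return approximate expectations. Our optimiser returns exact maximisers and their full coverage on the sample, which is why Lemma 1 is needed.

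The exponent $\sqrt s$ is familiar from polynomial regression for disjunctions (Kalai et al. 2008). Nearly matching lower bounds are known for regression over a fixed basis (Klivans and Sherstov 2010) and for correlational queries (Gollakota, Karmalkar, and Klivans 2020). Those bounds do not carry over to general learners. Diakonikolas, Kane, and Ren (2025) learn noisy disjunctions over $n$ explicitly given variables in time $2^{\tilde O(n^{1/3})}$, and also trade time against the approximation ratio. Theorem 1 shows that the square root in the number of rules cannot be improved within our model.

For rule lists, Klivans and Servedio (2006) obtain $2^{\tilde O(s^{1/3})}\log n$ examples by approximating segments of the list with polynomials. Proposition 2 follows their plan. Beigel (1994) and Servedio, Tan, and Thaler (2012) prove corresponding limits on polynomial threshold representations. Degree–weight trade-offs for disjunction, and their dual formulation as indistinguishability, are studied by Bogdanov et al. (2019) and Huang and Viola (2022). Our visibility estimates are counterparts of these results for tuples of rules and a variable noise rate. To our knowledge, it was not known that such exponents constrain every adaptive learner built on an exact rule optimiser.

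Two further ingredients are adapted from earlier work. The exponential generating function in Lemma 3 comes from the complex-analytic treatment of population recovery (Polyanskiy, Suresh, and Wu 2017; De, O'Donnell, and Servedio 2020). The telescoping construction in Proposition 3 is a dual form of Beigel's argument, close to that of Thaler (2016).

## Conclusion and Future Work

For learners that reach a very large hypothesis space through a rule optimiser, we have determined the cost of not optimising globally, up to constants in the exponent and polynomial factors. Noise-free rule sets can be learned one rule at a time at polynomial cost. Noise, or priorities between rules, makes the worst-case cost exponential in a power of the number of rules. User-defined evaluation functions do not remove this gap.

These are oracle results, and the hard tasks have exponentially many attributes. It remains open whether a comparable computational separation holds when the learner can read all of its data. It would also be useful to compute the visibility of other classes of answer set programs, such as those with invented predicates. Theorems 2 and 3 would then bound their single-rule learning cost from both sides.

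## References

Barak, B.; Hardt, M.; and Kale, S. 2009. The uniform hardcore lemma via approximate Bregman projections. In *SODA*.

Beigel, R. 1994. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4.

Bogdanov, A.; Mande, N. S.; Thaler, J.; and Williamson, C. 2019. Approximate degree, secret sharing, and concentration phenomena. In *RANDOM*.

De, A.; O'Donnell, R.; and Servedio, R. A. 2020. Sharp bounds for population recovery. *Theory of Computing* 16.

Diakonikolas, I.; Kane, D. M.; and Ren, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*.

Feldman, V. 2008. Evolvability from learning algorithms. In *STOC*.

Gollakota, A.; Karmalkar, S.; and Klivans, A. 2020. The polynomial method is universal for distribution-free correlational SQ learning. arXiv preprint.

Haussler, D. 1988. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36.

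Hazan, E., and Koren, T. 2016. The computational power of optimization in online learning. In *STOC*.

Huang, X., and Viola, E. 2022. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory* 14.

Kalai, A. T.; Klivans, A. R.; Mansour, Y.; and Servedio, R. A. 2008. Agnostically learning halfspaces. *SIAM Journal on Computing* 37.

Klivans, A. R., and Servedio, R. A. 2006. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research* 7.

Klivans, A. R., and Sherstov, A. A. 2010. Lower bounds for agnostic learning via approximate rank. *Computational Complexity* 19.

Kolaitis, P. G.; Popa, L.; and Qian, K. 2019. Knowledge refinement via rule selection. In *AAAI*.

Law, M.; Russo, A.; Bertino, E.; Broda, K.; and Lobo, J. 2020. FastLAS: Scalable inductive logic programming incorporating domain-specific optimisation criteria. In *AAAI*.

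Lawless, C.; Dash, S.; Günlük, O.; and Wei, D. 2023. Interpretable and fair Boolean rule sets via column generation. *Journal of Machine Learning Research* 24.

Muggleton, S. 1995. Inverse entailment and Progol. *New Generation Computing* 13.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. In *COLT*.

Rivest, R. L. 1987. Learning decision lists. *Machine Learning* 2.

Servedio, R. A.; Tan, L.-Y.; and Thaler, J. 2012. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *COLT*.

Srinivasan, A. 2001. *The Aleph Manual*. University of Oxford.

Thaler, J. 2016. Lower bounds for the approximate degree of block-composed functions. In *ICALP*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
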